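# On the Transient Phase of the Image Space Reconstruction Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Image Space Reconstruction Algorithm (ISRA) solves least squares problems with nonnegative data and unknowns. Han, Han, Neumann, and Prasad showed that it has an explicit asymptotic linear rate $\rho^*<1$ when strict complementarity holds and the reduced Hessian matrix is positive definite. We study what a bound $\rho^*\le\rho$ implies about the number of iterations, in exact arithmetic.

Let $r$ be the number of positive components of the minimizer, and let $L$ bound the logarithmic size of the data and the starting vector. For fixed $r\ge2$ and $\rho\in(0,1)$, the worst-case number of iterations needed to reach error $e^{-L}$ is $\Theta(L^r)$.

For problems with a positive minimizer there is a threshold at $\rho=1/2$. With $n$ unknowns and fixed $\rho$, consider the worst-case number of iterations needed to bring the componentwise relative error from $1/2$ permanently down to $1/4$. It is bounded if $\rho<1/2$, is $\Theta(n)$ if $\rho=1/2$, and is $(\rho/(1-\rho))^{\Theta(n)}$ if $\rho>1/2$. The lower bounds use bidiagonal matrices with condition numbers arbitrarily close to one.

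*Keywords and phrases:* nonnegative least squares, ISRA, rate of convergence, iteration complexity, lower bounds.

## 1. Introduction

Suppose that $A\in\mathbb R^{m,n}$ and $b\in\mathbb R^m$ have nonnegative entries, and write $Q=A^TA$ and $c=A^Tb$. Our subject is the problem

$$\min f(x)=\tfrac12\|Ax-b\|_2^2,\quad\text{subject to}\quad x\ge0. \tag{1.1}$$

An unknown with $c_j=0$ can be set to zero and removed, so we assume that $c>0$. The Image Space Reconstruction Algorithm (ISRA) of Daube–Witherspoon and Muehllehner [6] starts from some $x^0>0$ and computes

$$x_j^{k+1}=x_j^k\,\frac{c_j}{(Qx^k)_j},\qquad j=1,\dots,n. \tag{1.2}$$

The same update underlies the algorithm of Lee and Seung [12] for nonnegative matrix factorization. Following work of De Pierro [7], Eggermont [9] proved that the iterates always converge to a minimizer $x^*$.

The Lagrange multipliers at $x^*$ are $\mu=Qx^*-c\ge0$, and $\mu^Tx^*=0$. Put $\mathscr I=\{i:x_i^*>0\}$, $\mathscr A=\{j:x_j^*=0\}$, and $r=|\mathscr I|$. The reduced Hessian matrix $T$ is the principal submatrix of $Q$ indexed by $\mathscr I$. With $D=\operatorname{diag}(x_i^*/c_i:i\in\mathscr I)$, define

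$$\rho^*=\max\Big\{\operatorname{spr}(I-DT),\ \max_{j\in\mathscr A}\frac{c_j}{(Qx^*)_j}\Big\}, \tag{1.3}$$

where $\operatorname{spr}$ denotes the spectral radius. Archer and Titterington [2] found the rate matrix of ISRA for $\mu=0$. The following theorem allows nonzero multipliers.

THEOREM 1.1. (Han, Han, Neumann, and Prasad [10, Lemma 3.1 and Theorem 3.2]) *Suppose that $x^k\to x^*$, that $\mu_j>0$ for all $j\in\mathscr A$, and that $T$ is positive definite. Then $x^{k+1}-x^*=M_k(x^k-x^*)$, where the matrices $M_k$ converge to a matrix of spectral radius $\rho^*<1$.*

Conversely, $\rho^*<1$ implies the hypotheses on $\mu$ and $T$. Theorem 1.1 suggests that $L$ correct digits cost $O(L)$ iterations when $\rho^*$ is bounded away from one, but it does not say when the asymptotic regime begins. We determine how far it can be turned into a bound on the number of iterations. The authors of [10] also ask on which problems ISRA is fast, and they point to diagonal dominance of $T$. We return to this in Section 5.

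Later work includes the stability analysis of multiplicative updates by Badeau, Bertin, and Vincent [3]. For the related entropic gradient method, Chen and So [5] prove local linear convergence under strict complementarity and a Kurdyka–Łojasiewicz condition. These rate results are also local.

The slow recovery of multiplicative methods from very small components is known in game theory, see Cai et al. [4] and Lazarsfeld et al. [11]. Lower bounds built from chains of stages, each prolonging the next, occur in Du et al. [8], Li, Wei, Chi, and Chen [13], Anagnostides, Panageas, Patris, and Sandholm [1], and [15]. Those papers treat nonconvex objectives or games, and we borrow their general idea. Here the objective is a nearly perfectly conditioned convex quadratic, the asymptotic rate is prescribed, and we prove corresponding upper bounds. We know of no earlier bounds of this kind for ISRA.

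We say that a problem and its starting vector have *size at most* $L$, where $L\ge1$, if $n\le e^L$ and all the numbers $Q_{jj}$, $c_j$, $x_j^0$ lie in $[e^{-L},e^L]$. For rational data this holds with $L$ of the order of the input length.

The paper is arranged as follows. Section 2 contains the inequalities and the delay lemma that we need. In Subsection 3.1 we show that, for fixed $r\ge2$ and $\rho\in(0,1)$, reaching error $e^{-L}$ on problems of size at most $L$ with $\rho^*\le\rho$ takes $\Theta(L^r)$ iterations in the worst case. In Subsection 3.2 we assume $x^*>0$ and establish the threshold at $\rho=1/2$. Section 4 gives an explicit example with 21 unknowns. Exact arithmetic is assumed throughout.

## 2. Preliminaries

From now on $0<\rho<1$, $\rho^*\le\rho$, and $\gamma=1-\rho$. The vector of ones is $\mathbf 1$, and a prime denotes the result of one ISRA step. For $i,j\in\mathscr I$ put

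$$y_i=\frac{x_i}{x_i^*},\qquad \pi_i=c_ix_i^*,\qquad P_{ij}=\frac{Q_{ij}x_j^*}{c_i}.$$

The matrix $P$ is stochastic, satisfies $\pi_iP_{ij}=\pi_jP_{ji}$, and is similar to $DT$. Its eigenvalues therefore lie in $[\gamma,1]$, so that

$$\sum_{i,j}\pi_iP_{ij}v_iv_j\ge\gamma\sum_i\pi_iv_i^2\ \text{ for all }v,\qquad\text{and}\qquad \gamma\le P_{ii}\le1. \tag{2.1}$$

Let $\psi(t)=t-1-\log t\ge0$. Since $\log t\ge1-1/t$,

$$\psi(t)\le2(t-1)^2\ \ (t\ge\tfrac12),\qquad \psi(t)\le\log(1/t)\ \ (t\le1). \tag{2.2}$$

If $B$ is symmetric and entrywise nonnegative and $v>0$, then

$$u^TBu\le\sum_iu_i^2\,\frac{(Bv)_i}{v_i}\quad\text{for all }u. \tag{2.3}$$

This standard inequality (see [12]) follows from $2u_iu_j\le u_i^2v_j/v_i+u_j^2v_i/v_j$. Define

$$E(x)=f(x)-f(x^*)=\tfrac12(x-x^*)^TQ(x-x^*)+\mu^Tx,$$

$$\Phi(x)=\sum_{i\in\mathscr I}\pi_i\psi(y_i)+\sum_{j\in\mathscr A}c_jx_j,\qquad V=\Phi+E.$$

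The first lemma is a form of the monotonicity properties of De Pierro [7] and Eggermont [9].

LEMMA 2.1. *For $x>0$ we have $E(x')\le E(x)$, $E(x')\le\frac12\sum_i\pi_i$, and $V(x)-V(x')\ge E(x')$.*

*Proof.* Let $h=x-x'$, so that $h_j=x_j(Qx-c)_j/(Qx)_j$. By (2.3), $h^TQh\le h^T(Qx-c)$. Hence

$$E(x)-E(x')=h^T(Qx-c)-\tfrac12h^TQh\ge0.$$

Again by (2.3), $x'^TQx'\le c^Tx'$. As $x^{*T}Qx^*=c^Tx^*=\sum_i\pi_i$, we obtain $2E(x')\le c^T(x^*-x')$, which gives the second assertion.

With $z_i=(Qx)_i/c_i$, the inequality $\log z_i\le z_i-1$ yields

$$\Phi(x)-\Phi(x')=c^T(x-x')-\sum_{i\in\mathscr I}\pi_i\log z_i\ge c^T(x^*-x')-\mu^Tx\ge2E(x')-E(x).$$

This is the third assertion. □

The next lemma is a global error bound with constants that depend only on $\rho$. In particular, the minimizer is unique.

LEMMA 2.2. *For $x\ge0$,*

$$E(x)\ge\gamma\sum_{j\in\mathscr A}c_jx_j\qquad\text{and}\qquad E(x)\ge\frac{\gamma^2}2\sum_{i\in\mathscr I}\pi_i(y_i-1)^2.$$

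*Proof.* By (1.3), $\mu_j\ge\gamma(Qx^*)_j\ge\gamma c_j$ for $j\in\mathscr A$. This gives the first bound.

Write $x-x^*=u+\hat x$, with $u$ supported on $\mathscr I$ and $\hat x\ge0$ supported on $\mathscr A$. Since $u\ge-x^*$ and $Q\hat x\ge0$,

$$u^TQ\hat x\ge-x^{*T}Q\hat x\ge-\mu^Tx/\gamma.$$

Therefore $E(x)\ge\frac\gamma2(u+\hat x)^TQ(u+\hat x)+\mu^Tx\ge\frac\gamma2u^TQu$. Now apply (2.1). □

Our examples use the $(n+1)\times n$ matrix $A_\delta$ whose $j$th column is $e_j+\delta e_{j+1}$, where $0<\delta<1$. Its singular values lie in $[1-\delta,1+\delta]$. The matrix $Q$ is then tridiagonal, with $1+\delta^2$ on the diagonal and $\delta$ beside it.

In these examples, a small odd component lets the next even component stay large, and that one pushes the following odd component further down. To describe this, let $y^k\in\mathbb R^n$ be any positive vectors, and fix $d,s,a>0$ and $g>1$. At time $k$, call an odd index $i$ *low* if $y_i^k\le d$, and an even index $i$ *high* if $y_i^k\ge s$. The *neighbors* of $i$ are those of $i\pm1$ that lie in $\{1,\dots,n\}$. For odd $l\ge3$ and $H\ge0$, say that $y^k$ has *depth $H$ from $l$* if $y_i^k\le dg^{-H}$ for all odd $i\ge l$ and all even $i>l$ are high.

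LEMMA 2.3. *Suppose that the following hold at every time $k\ge k_0$, for all $i\ge3$.*

- (R1) *If $i$ is even and high, and its neighbors are low, then $i$ is high at time $k+1$.*
- (R2) *If $i$ is odd and its neighbors are high, then $y_i^{k+1}\le g^{-a}y_i^k$.*
- (R3) *If $i$ is odd, and either $i=n$ or $i+1$ is high, then $y_i^{k+1}\le gy_i^k$.*

*If $y^{k_0}$ has depth $H$ from $l$, then each index $l+2j\le n$, $j\ge0$, is low at all times $k_0\le k\le k_0+(1+a)^jH$.*

*Proof.* By (R1), (R3), and induction on $t$, the vector $y^{k_0+t}$ has depth $H-t$ from $l$ for $0\le t\le\lfloor H\rfloor$. So all odd indices $i\ge l$ are low at these times, which proves the case $j=0$.

At each of these $\lfloor H\rfloor+1$ times, (R2) applies to all odd $i\ge l+2$, and (R1) applies to all even $i>l$. Hence $y^{k_0+\lfloor H\rfloor+1}$ has depth

$$H+a(\lfloor H\rfloor+1)\ge(1+a)H$$

from $l+2$. The assertion follows by induction on $j$. □

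## 3. Iteration Counts for ISRA

We treat the general setting of Theorem 1.1 first, and then the case $\mu=0$.

### 3.1. When Nonzero Multipliers Are Allowed

THEOREM 3.1. *For every $\rho\in(0,1)$ and $r\ge1$ there is a constant $C=C(\rho,r)$ with the following property. If a problem of size at most $L$ has $\rho^*\le\rho$ and $|\mathscr I|=r$, and if $0<\varepsilon<1$, then*

$$\|x^k-x^*\|_2\le\varepsilon\quad\text{for all }k\ge C\big(L^r+\log(1/\varepsilon)\big).$$

*Proof.* Implied constants depend only on $\rho$ and $r$. Since $\gamma\le Q_{ii}x_i^*/c_i\le1$ for $i\in\mathscr I$, we have $x_i^*\le e^{2L}$ and $\gamma e^{-3L}\le\pi_i\le e^{3L}$.

By (1.2), $x_j^k\le c_j/Q_{jj}$ for $k\ge1$, so $x_j^k\le e^{2L}$ for all $k$. As $Q_{ij}\le e^L$, it follows that $(Qx^k)_i/c_i\le e^{5L}$. Together with $y_i^0\ge e^{-3L}$, this gives

$$\log(1/y_i^k)\le8Lk\qquad(k\ge1,\ i\in\mathscr I). \tag{3.1}$$

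Write $E_k=E(x^k)$ and $V_k=V(x^k)$. By Lemma 2.1, both sequences are nonincreasing and

$$tE_{k+t}\le V_k\qquad(t\ge1). \tag{3.2}$$

Number $\mathscr I$ so that $\pi_1\ge\dots\ge\pi_r$, and put $\pi_{r+1}=0$. Let $t_0=1$. For $1\le j\le r$, let $t_j$ be the first $k\ge1$ with $E_k\le\gamma^2\pi_j/8$. By (3.2),

$$t_j\le k+1+\frac{8V_k}{\gamma^2\pi_j}\qquad\text{for every }k\ge1. \tag{3.3}$$

If $k\ge t_j$, then Lemma 2.2 gives $y_i^k\ge1/2$ for $i\le j$. Using (2.2), (3.1), and Lemma 2.2, we get

$$V_k\le6\gamma^{-2}E_k+8rLk\,\pi_{j+1}\qquad(k\ge t_j,\ 0\le j\le r). \tag{3.4}$$

Put $q=6/(6+\gamma^2)$. Substituting $E_k\le V_{k-1}-V_k$ in (3.4) gives $V_k\le qV_{k-1}+(1-q)8rLk\pi_{j+1}$. Hence

$$V_k\le q^{k-t_j}V_1+8rLk\,\pi_{j+1}\qquad(k\ge t_j). \tag{3.5}$$

By Lemma 2.1, $E_1\le r\pi_1/2$. Thus (3.4) with $j=0$ gives $V_1=O(L\pi_1)$, and (3.3) gives $t_1=O(L)$.

Now let $1\le j<r$. Since $V_1/\pi_{j+1}\le e^{O(L)}$, inequality (3.5) gives $V_k=O(Lk\pi_{j+1})$ for some $k=t_j+O(L)$. By (3.3), $t_{j+1}=O(L(t_j+L))$. Therefore $t_r=O(L^r)$.

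Finally, (3.5) with $j=r$ gives $E_k\le q^{k-t_r}e^{O(L)}$ for $k\ge t_r$. Since $x_i^*/c_i\le e^L$, Lemma 2.2 gives

$$\|x^k-x^*\|_2\le\gamma^{-1}\big((2e^LE_k)^{1/2}+e^LE_k\big).$$

The theorem follows. □

The exponent $r$ cannot be lowered, however small $\rho$ is and however well conditioned $A$ is.

THEOREM 3.2. *For all $\rho,\delta\in(0,1)$ there is a constant $C'=C'(\rho,\delta)$ with the following property. Let $r\ge2$, $n=2r$, $L\ge C'r$, $A=A_\delta$, and $x^0=\mathbf 1$. Then there is a vector $b\ge0$ for which the problem has size at most $L$, $\rho^*=\rho$, and $T=(1+\delta^2)I_r$, and*

$$\|x^k-x^*\|_2>e^{-L}\quad\text{for all }k\le\Big(\frac L{C'r}\Big)^r.$$

*In particular, problems of size $O(n)$ can require more than $2^{n/2}$ iterations to reach error $e^{-O(n)}$.*

*Proof.* Put

$$\sigma=\frac\delta{1+\delta^2}\le\frac12,\qquad\tau=\frac\rho5,\qquad g=\frac1{\sigma^2\rho\tau}\ge\frac4\tau,\qquad C'=6\log g.$$

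Let $a=\lfloor L/(3r\log g)\rfloor$, so that $a\ge2$ and $a\ge L/(C'r)$. Define $c_1=1$ and

$$c_i=\sigma\rho\,c_{i-1}\ \ (i\text{ even}),\qquad c_i=\sigma g^{-2a}c_{i-1}\ \ (i\ge3\text{ odd}).$$

Set $b_{n+1}=0$ and $b_i=c_i-\delta b_{i+1}$. As $c$ is decreasing, backward induction gives $0\le b_i\le c_i$. Moreover $A^Tb=c$. Since

$$c_n\ge g^{-r-2a(r-1)}\ge g^2e^{-L}, \tag{3.6}$$

the size is at most $L$.

Let $x_i^*=c_i/(1+\delta^2)$ for odd $i$, and $x_i^*=0$ for even $i$. For odd $i$ we have $(Qx^*)_i=c_i$. For even $i$ we have $(Qx^*)_i\ge\sigma c_{i-1}=c_i/\rho$, with equality at $i=n$. Thus $x^*$ is the minimizer, $T=(1+\delta^2)I_r$, $DT=I$, and $\rho^*=\rho$.

Extend the definition of $y$ to all indices by $y_i=(1+\delta^2)x_i/c_i$. With $y_0=y_{n+1}=0$, the iteration becomes

$$y_i'=\frac{y_i}{y_i+\rho^{-1}y_{i-1}+\sigma^2g^{-2a}y_{i+1}}\quad(i\text{ even}), \tag{3.7}$$

$$y_i'=\frac{y_i}{y_i+g^{2a}y_{i-1}+\sigma^2\rho\,y_{i+1}}\quad(i\text{ odd}). \tag{3.8}$$

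Take $d=s=\tau$ in Lemma 2.3. If a high even index has low neighbors, then $1/y_i'\le1+2/\rho\le1/\tau$, which is (R1). Conditions (R2) and (R3) follow from $g^{2a}\tau\ge g^a$ and $\sigma^2\rho\tau=1/g$.

We next follow the first $a+2$ steps. For $k\ge1$ all $y_i^k\le1$, and

$$y_i^1=(1+\delta^2)/(Q\mathbf 1)_i\ge1/2.$$

For even $i$, (3.7) gives $y_i^2\ge(1+4/\rho)^{-1}\ge\tau$ and $y_i^{k+1}\ge\tau y_i^k$ for $k\ge1$. Hence $y_i^k\ge\tau^a\ge g^{-a}$ for $2\le k\le a+1$.

For odd $i\ge3$, (3.8) now gives $y_i^2\le2g^{-2a}\le\tau$ and $y_i^{k+1}\le g^{-a}y_i^k$ for $2\le k\le a+1$. So these indices are low at times $2,\dots,a+2$, and by (R1) the even indices $i\ge4$ stay high. Thus $y^{a+2}$ has depth $a^2$ from $3$.

By Lemma 2.3 with $j=r-2$, the index $2r-1$ is low for $2\le k\le a^r$. For these $k$, (3.6) gives

$$x^*_{2r-1}-x^k_{2r-1}\ge\tfrac25c_{2r-1}>e^{-L}.$$

For $k=0,1$ we have $x_2^k-x_2^*\ge c_2/4>e^{-L}$. This proves the main assertion. For the last one, take $L=2C'r$. □

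On the same problems, the projected gradient method with step $1/(1+\delta^2)$ multiplies the Euclidean error by at most $2\sigma$ at every iteration.

### 3.2. When All Multipliers Vanish

Under the assumption $\rho^*<1$, the condition $\mu=0$ is equivalent to $x^*>0$. The iteration is then

$$y_i'=y_i/(Py)_i,\qquad i=1,\dots,n. \tag{3.9}$$

We measure the error by

$$\operatorname{err}(x)=\max_i|y_i-1|\qquad\text{and}\qquad\omega(x)=\max_iy_i\big/\min_iy_i.$$

By considering the largest and the smallest component of $y$, we see that $\min y'\le1\le\max y'$. Therefore

$$1/\omega(x')\le y_i'\le\omega(x')\qquad\text{and}\qquad\operatorname{err}(x')\le\omega(x')-1. \tag{3.10}$$

Let $\omega=\omega(x)$. Since $P_{ii}\ge1-\rho$, each $1/y_i'$ lies between $1-\rho+\rho/\omega$ and $1-\rho+\rho\omega$. Hence

$$\omega(x')\le\phi_\rho(\omega):=\frac{1-\rho+\rho\omega}{1-\rho+\rho/\omega},\qquad \phi_\rho(\omega)-1=\frac{\rho(\omega+1)}{(1-\rho)\omega+\rho}\,(\omega-1). \tag{3.11}$$

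The last fraction equals $2\rho$ at $\omega=1$, and it lies between $2\rho$ and $\rho/(1-\rho)$ for all $\omega\ge1$.

The function $\Phi$ cannot control $\operatorname{err}(x)$ uniformly, because the ratios $\pi_i/\pi_j$ are unbounded. The next lemma replaces $\pi$ by weights whose range depends only on $n$ and $\rho$.

LEMMA 3.3. *Suppose that $x^*>0$ and $\rho^*\le\rho$, and put $\Gamma=65/\gamma^2$. There are weights $w_i\ge1$ with $\sum_iw_i\le\Gamma^n$ such that, with $\|u\|_w^2=\sum_iw_iu_i^2$, the function*

$$W(y)=\sum_iw_i\psi(y_i)+\frac\gamma2\|y-\mathbf 1\|_w^2$$

*satisfies $W(y)-W(y')\ge\frac\gamma4\|y'-\mathbf 1\|_w^2$ for all $y>0$.*

*Proof.* Order the indices so that $\pi_1\ge\dots\ge\pi_n$. Put $\eta=\gamma^2/64$, $w_n=1$, and

$$w_j=\min\Big\{\frac{\pi_j}{\pi_{j+1}}w_{j+1},\ \frac1\eta\sum_{i>j}w_i\Big\},\qquad j=n-1,\dots,1.$$

Then $w_j$ is nonincreasing in $j$, $w_j/\pi_j$ is nondecreasing in $j$, and $\sum_iw_i\le(1+1/\eta)^{n-1}\le\Gamma^n$.

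Divide $1,\dots,n$ into blocks by cutting after each $j$ for which the second term of the minimum is strictly smaller than the first. Write $i\succ j$ if $i$ lies in a later block than $j$. The ratio $w_j/\pi_j$ is constant on each block, and

$$\sum_{i:\,i\succ j}w_i\le\eta w_j,\qquad w_jP_{ji}\le w_iP_{ij}\ \ (i\succ j). \tag{3.12}$$

Let $\langle\cdot,\cdot\rangle$ be the inner product of $\|\cdot\|_w$. Write $P=S+R$, where $S$ is the block diagonal part of $P$. Then $S$ is self-adjoint, and (2.1) applied to each block gives $\langle u,Su\rangle\ge\gamma\|u\|_w^2$. By the Cauchy–Schwarz inequality and the first part of (3.12),

$$\sum_{i\succ j}w_iP_{ij}|u_i||v_j|\le\Big(\sum_iw_iu_i^2\Big)^{1/2}\Big(\sum_jv_j^2\sum_{i:\,i\succ j}w_i\Big)^{1/2}\le\sqrt\eta\,\|u\|_w\|v\|_w.$$

By the second part of (3.12), the terms above the block diagonal obey the same bound. Hence

$$|\langle u,Rv\rangle|\le\frac\gamma4\|u\|_w\|v\|_w. \tag{3.13}$$

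Now let $v=y-\mathbf 1$, $v'=y'-\mathbf 1$, and $h=y-y'$. By (3.9), $h_i=y_i'(Pv)_i$. Therefore

$$\psi(y_i)-\psi(y_i')=h_i-\log(Py)_i\ge h_i-(Pv)_i=v_i'(Pv)_i. \tag{3.14}$$

Apply (2.3) to the matrix $(w_iS_{ij})$ and the positive vector $y$. As $Sy\le Py$, we get

$$\langle h,Sh\rangle\le\sum_iw_ih_i^2/y_i'=\langle h,Pv\rangle.$$

Since $v'=v-h$, it follows that

$$\langle v',Sv'\rangle=\langle v',Sv\rangle-\langle h,Sv\rangle+\langle h,Sh\rangle\le\langle v',Sv\rangle+\langle h,Rv\rangle.$$

Using (3.13) and $2\|v\|_w\|v'\|_w\le\|v\|_w^2+\|v'\|_w^2$, we obtain

$$\langle v',Pv\rangle\ge\langle v',Sv'\rangle+\langle2v'-v,Rv\rangle\ge\frac{3\gamma}4\|v'\|_w^2-\frac\gamma2\|v\|_w^2.$$

Together with (3.14), this proves the lemma. □

We now construct examples with $x^*>0$. Fix $0<\theta_-\le\theta_+$, choose $\theta_2,\dots,\theta_n\in[\theta_-,\theta_+]$, and put $\theta_1=0$. Let

$$A=A_\delta,\qquad x_1^*=1,\qquad x_i^*=\delta x_{i-1}^*/\theta_i\ \ (i\ge2),\qquad b=Ax^*. \tag{3.15}$$

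Then $P$ is tridiagonal. As $\delta\to0$ we have $c_i/x_i^*=1+\theta_i+O(\delta^2)$, uniformly in $i$ and $n$. Also $\lambda_{\min}(DT)\ge(1-\delta)^2\min_i(x_i^*/c_i)$, as in [10, Lemma 2.3]. Hence, with the same uniformity,

$$P_{ii}=\frac1{1+\theta_i}+O(\delta^2),\qquad P_{i,i-1}=\frac{\theta_i}{1+\theta_i}+O(\delta^2),\qquad\rho^*\le\frac{\theta_+}{1+\theta_+}+O(\delta). \tag{3.16}$$

THEOREM 3.4. *Let $1/2<\rho<1$ and $1<\lambda<\log(1-\rho)/\log\rho$. There are $\theta_-<\theta_+$ such that, for all sufficiently small $\delta$ and all $n$, problem (3.15) with $\theta_i=\theta_+$ for even $i$ and $\theta_i=\theta_-$ for odd $i\ge3$ has $\rho^*\le\rho$ and the following property. Start ISRA either from $x^0=\mathbf 1$ or from $x_i^0=(1+(-1)^i\epsilon)x_i^*$ with a fixed $\epsilon\in(0,1)$. Then, for some $k_0$ independent of $n$,*

$$x_i^k\le\tfrac12x_i^*\quad\text{whenever } i=k_0+1+2j\le n,\ j\ge0,\text{ and }k_0\le k\le k_0+\lambda^j.$$

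*Proof.* Choose $p\in(1/2,\rho)$ with $p^{-\lambda}<1/(1-p)$. Then choose $d\in(0,1/2]$ so small that

$$s:=\frac{1-pd}{1-p}\ge p^{-\lambda}.$$

Choose $p/(1-p)<\theta_-<\theta_+<\rho/(1-\rho)$. For small $\delta$, (3.16) gives $\rho^*\le\rho$ and $1-P_{ii}\ge p$ for all $i\ge2$.

For $\alpha\ge1$, call $y$ *$\alpha$-alternating from $l$* if $y_i\ge\alpha y_j$ for all even $i\ge l$ and odd $j\ge l$. As $P$ is tridiagonal and stochastic, (3.9) has two consequences.

(a) If $y$ is $1$-alternating from $1$, then the even components of $y'$ are at least $1$ and the odd ones are at most $1$.

(b) If $y$ is $\alpha$-alternating from $l$, then for $i\ge l+1$,

$$1/y_i'\le1-p+p/\alpha\ \ (i\text{ even}),\qquad1/y_i'\ge1-p+p\alpha\ \ (i\text{ odd}). \tag{3.17}$$

In particular, $y'$ is $\phi_p(\alpha)$-alternating from $l+1$.

For the start $x^0=\mathbf 1$ we have $y_i^1=c_i/(x_i^*(Q\mathbf 1)_i)=1+\theta_i+O(\delta)$. For the other start, $y^0$ is $\frac{1+\epsilon}{1-\epsilon}$-alternating from $1$. In both cases, for small $\delta$, the vector $y^1$ is $1$-alternating from $1$ and $\alpha_1$-alternating from $2$, with $\alpha_1>1$ independent of $n$.

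By (b), $y^k$ is $\alpha_k$-alternating from $k+1$, where $\alpha_{k+1}=\phi_p(\alpha_k)$. By (3.11), $\alpha_{k+1}-1\ge2p(\alpha_k-1)$, so $\alpha_k\to\infty$. Put $g=1/p$ and $a=\lambda-1$. Since $s<1/(1-p)$, (3.17) shows that $y^{k_0}$ has depth $1$ from $k_0+1$ for some even $k_0\ge2$ independent of $n$.

It remains to check the hypotheses of Lemma 2.3. If a high even index has low neighbors, then $1/y_i'\le1-p+pd/s=1/s$, which is (R1). If an odd index $i\ge3$ has high neighbors, then $(Py)_i\ge ps\ge g^a$, which is (R2). By (a), all even components are at least $1$ for $k\ge2$. So $(Py^k)_i\ge p$ for odd $i\ge3$, which gives (R3). □

Let $N_n(\rho)$ be the least $N$ with the following property: for every problem with $n$ unknowns, $x^*>0$, and $\rho^*\le\rho$,

$$\operatorname{err}(x^0)\le\tfrac12\quad\text{implies}\quad\operatorname{err}(x^k)\le\tfrac14\ \text{ for all }k\ge N.$$

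The threshold theorem is as follows.

THEOREM 3.5. (i) *If $0<\rho<1/2$, then $N_n(\rho)$ is bounded independently of $n$. More precisely, if $x^*>0$ and $\rho^*\le\rho$, then for every $x^0>0$ and $k\ge1$,*

$$\operatorname{err}(x^k)\le\omega(x^k)-1\le(2\rho)^k\big(\omega(x^0)-1\big).$$

*For each $k$, no smaller factor than $(2\rho)^k$ makes the second inequality valid for all $n$.*

(ii) *For all $n$, we have $n\le N_n(1/2)\le800n$.*

(iii) *If $1/2<\rho<1$ and $\kappa=\log\frac\rho{1-\rho}$, then, with an absolute constant $C$,*

$$\frac\kappa2\le\frac12\log\frac{\log(1-\rho)}{\log\rho}\le\liminf_{n\to\infty}\frac{\log N_n(\rho)}n\le\limsup_{n\to\infty}\frac{\log N_n(\rho)}n\le C\kappa.$$

*Proof.* We prove the upper bounds first. The inequalities in (i) follow from (3.10) and (3.11). They bound $N_n(\rho)$, because $\operatorname{err}(x^0)\le1/2$ implies $\omega(x^0)\le3$.

Now let $\rho\ge1/2$, so that $\kappa\ge0$, and let $\operatorname{err}(x^0)\le1/2$. Write $W_k=W(y^k)$ and $v^k=y^k-\mathbf 1$. By (2.2),

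$$W_k\le3\|v^k\|_w^2\quad\text{if }\min_iy_i^k\ge1/2. \tag{3.18}$$

In particular, $W_0\le\Gamma^n$. Once $W_k\le\gamma/32$, the relative error is at most $1/4$ at that time and at all later times.

By (3.10) and (3.11), $1/y_i^k\le\omega(x^k)\le3e^{\kappa k}$ for $k\ge1$. We apply (2.2), noting that $(v_i^k)^2\ge1/4$ when $y_i^k<1/2$. This gives $W_k\le(5+4\kappa k)\|v^k\|_w^2$. Lemma 3.3 and the inequality $1+t\ge e^{t/2}$ on $[0,1]$ now yield

$$W_k\le\Gamma^n\exp\Big(-\sum_{l=1}^k\frac\gamma{40+32\kappa l}\Big).$$

For $\rho=1/2$, the right side is $260^ne^{-k/80}$, which is below $1/64$ at $k=800n$. For $\rho>1/2$, the sum is $\frac\gamma{32\kappa}\log k+O_\rho(1)$. Thus the upper limit in (iii) is at most $32\kappa\gamma^{-1}\log\Gamma$. This is $O(\kappa)$ uniformly for $\rho\le3/4$.

For $\rho\ge3/4$ we argue differently. Lemma 3.3 gives $\sum_{k\ge1}\|v^k\|_w^2\le4\Gamma^n/\gamma$. Hence $\|v^k\|_w^2\le\gamma/96$ for some $k\le\lceil384\Gamma^n/\gamma^2\rceil$, and then $W_k\le\gamma/32$ by (3.18). So the upper limit is at most $\log\Gamma$, which is $O(\kappa)$ uniformly in this range.

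We turn to the lower bounds. Let $P^{(0)}$ be the lower bidiagonal stochastic matrix with $P^{(0)}_{11}=1$ and with $P^{(0)}_{ii}=1-\rho$, $P^{(0)}_{i,i-1}=\rho$ for $i\ge2$. In (3.16), take $\theta_-=\theta_+$ slightly below $\rho/(1-\rho)$ and then take $\delta$ small. This shows that $P^{(0)}$ is a limit of matrices $P$ of problems with $\rho^*\le\rho$. For fixed $k$ and $y^0$, the vector $y^k$ depends continuously on $P$.

Iterate (3.9) with $P^{(0)}$, starting from a vector that alternates between two values with ratio $\omega$. The components $y_i^k$ with $i\ge k+1$ then alternate between two values with ratio $\phi_\rho^{\circ k}(\omega)$. Taking $n\ge k+2$ and letting $\omega\downarrow1$ proves the optimality in (i).

If $\rho=1/2$ and $y_i^0=1+(-1)^i/2$, then $y_i^k=y_i^0$ for $i\ge k+1$. The relative error at time $n-1$ is therefore at least $1/2$. By continuity, $N_n(1/2)\ge n$.

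The second inequality in (iii) follows from Theorem 3.4 with $\epsilon=1/2$. The first is equivalent to $\rho\log\rho-(1-\rho)\log(1-\rho)\ge0$. This holds because the left side is concave on $[1/2,1]$ and vanishes at both ends. □

REMARK 3.6. (1) The same threshold governs the Euclidean error when $x^*>0$. For $\rho<1/2$ and size at most $L$, part (i) gives error $e^{-L}$ after $O(L)$ iterations, with a constant depending only on $\rho$. For $\rho>1/2$, Theorem 3.4 gives problems of size $O(n)$, started from $\mathbf 1$, whose error is still at least $e^{-O(n)}$ after exponentially many iterations.

(2) The power $L^r$ in Subsection 3.1 requires nonzero multipliers. Indeed, let $x^*>0$, fix $n$ and $\rho$, and let the size be at most $L$. By (3.1) and (2.1), $e^{-8L}\le y_i^1\le1/\gamma$, so $W_1=O(L)$. Summing the inequality of Lemma 3.3 as above gives $W_k\le\gamma/32$ for some $k=O(L)$. From then on $W_k$ decreases geometrically, by (3.18). Thus $O(L)$ iterations give error $e^{-L}$.

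## 4. A Numerical Example

The figures below follow from Lemma 2.3 and require no simulation. Let $n=21$, $A=A_{1/10}$, $x_i^*=100^{1-i}$, and $b=Ax^*$. This is the noise-free deblurring of a decaying signal, and the condition number of $A$ is at most $11/9$. Since $c_i/x_i^*\le11.011$,

$$\rho^*\le1-\frac{0.81}{11.011}<0.93.$$

Start from $x_i^0=0.5x_i^*$ for odd $i$ and $x_i^0=5.5x_i^*$ for even $i$. We have $1-P_{ii}\ge0.9$ for $i\ge2$, and $0.9^{-16}<5.5$. As in the proof of Theorem 3.4, conditions (R1)–(R3) hold from time $0$ with

$$d=0.5,\qquad s=5.5,\qquad g=10/9,\qquad a=15.$$

By (R1) and (R2), $y^1$ has depth $15$ from $3$. Since $15\cdot16^9>10^{12}$, Lemma 2.3 gives

$$x_{21}^k\le\tfrac12x_{21}^*\qquad\text{for all }k\le10^{12}.$$

Thus the Euclidean error is at least $\frac12\cdot10^{-40}$ for $10^{12}$ iterations. The sequence $0.93^k$ falls below that level before $k=1300$.

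## 5. Final Remarks

In general, the rate in Theorem 1.1 cannot be turned into an iteration bound that is polynomial in the size of the problem, however small the rate is. For positive minimizers it can when $\rho<1/2$, and it cannot when $\rho>1/2$. These lower bounds concern high accuracy or small components. A rough value of the objective is easier to obtain, since $E_k\le V_0/k$ by (3.2).

The results also qualify the role of diagonal dominance suggested in [10]. For $x^*>0$, the estimate in Theorem 3.5(i) uses only $P_{ii}\ge1-\rho>1/2$. This is strict row diagonal dominance of $Q\operatorname{diag}(x^*)$. Dominance of $Q$ itself does not suffice, by Theorem 3.4. With nonzero multipliers, Theorem 3.2 shows that even a diagonal reduced Hessian matrix allows an exponentially long transient.

The number $2\rho$ is the maximum row sum norm of $I-P^{(0)}$, whose spectral radius is $\rho$ when $n\ge2$. Transient growth of the powers of such bidiagonal matrices is classical, see Trefethen and Embree [14]. For fixed $\rho$ it lasts only $O(n)$ steps, so the exponential duration found here is a nonlinear effect.

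We have not determined the exact base of the exponential in Theorem 3.5(iii). Nor do we know whether the EMML algorithm has a similar threshold.
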